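# The Convolution Theorem and Amenability of the Nuisance Group

Claude

*Autonomous unpublished manuscript*

**Summary**

Suppose that a sequence of experiments converges to a dominated shift experiment on a second countable, locally compact group $G$, and that the parameter is to be estimated modulo a proper closed subgroup $N$. If $G/N$ has an invariant metric, then the convolution theorem holds for all such limits if and only if $N$ is amenable. The necessity of this condition needs no metric. In particular, for the full parameter the customary assumption that $G$ is amenable can be dropped. When a finitely valued ancillary statistic is observed too, the conditional convolution theorem for the full parameter holds in general if and only if $G$ is amenable.

*Key words:* Amenable group; Convolution theorem; Nuisance parameter; Regular estimator; Shift experiment.

## 1 Introduction

This paper examines how far the convolution theorem for shift experiments can be extended. Van der Vaart (1991, Theorem 5.1) considers experiments that converge to the observation of a shifted, absolutely continuous vector $V$ in $\mathbb R^m$. He deduces from his representation theorem that a regular estimator of a linear functional $\kappa'$ is asymptotically distributed as $\kappa'(V)+W$, with $W$ independent of $V$. He then asks whether $\mathbb R^m$, as both sample space and parameter set, can be replaced by a more general space. His interest is in infinite dimensions. However, if domination is retained, as the representation theorem requires, then the only Polish groups available are the locally compact ones. These are the subject here.

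The theorem is due to Hájek (1970) for Gaussian shifts. Le Cam (1972), building on Boll (1955), extended it to *amenable* locally compact groups. Amenability is also assumed in the comparison of shift experiments by Torgersen (1972) and Paterson (1983). It permits averaging an estimator over the parameter set, as van der Vaart does over large cubes. Le Cam (1994) and Janssen & Ostrovski (2013) give extensions to infinite dimensional linear spaces, which are not treated below.

Our main result is that, for homogeneous decision spaces with an invariant metric, the deciding property is amenability of the *nuisance group*: the subgroup that leaves the estimand unchanged. For example, the convolution theorem holds for an unknown nonsingular matrix $h$ of order at least two, and for $hh'$. It fails for $\log|\det h|$, and for suitable errors the variance bound that it would give is wrong by an arbitrarily large factor.

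The nearest relatives of our negative results are the counterexamples to the Hunt–Stein theorem, such as those of Peisakoff (1950) and James & Stein (1961). See Bondar & Milnes (1981) for a survey. These compare risks, whereas regularity requires that the whole error distribution be exactly the same under every parameter. The difference matters: for the full parameter of a free group the Hunt–Stein theorem fails, while the convolution theorem turns out to be true. To obtain exact regularity for an arbitrary non-amenable nuisance group, we use two measures whose convolution is zero.

The model is described in § 2 and the main theorems are stated in § 3. The size of the failure is considered in § 4, and ancillary statistics in § 5. Examples follow in § 6. After a preparatory lemma in § 7, the main theorems are proved in §§ 8–9.

Throughout, $G$ is a second countable, locally compact group with identity $e$, and $N$ is a closed subgroup. We write $\mathbf D=G/N$, and $o$ for the coset $N$. Absolute continuity and the symbols $dg$, $dn$, $du$ refer to left Haar measure on the group concerned. For finite signed measures, $a*b$ is the image of $a\times b$ under multiplication in $G$ or under the action of $G$ on $\mathbf D$. The total variation norm is $\|a\|$, and $\delta_x$ is the point mass at $x$. There is a Borel map $\gamma:\mathbf D\to G$ with $\gamma(z)o=z$ that sends compact sets to relatively compact sets (Mackey, 1952, Lemma 1.1). We call it a *section*.

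We use the following properties of amenability; see Greenleaf (1969).

(A1) A jointly continuous, affine action of an amenable group on a nonempty compact, convex subset of a locally convex space has a fixed point.

(A2) If $N$ is amenable, there are probability densities $\Phi_j$ on $N$ with $\int|\Phi_j(u^{-1}n)-\Phi_j(n)|\,dn\to0$, uniformly for $u$ in compact sets.

(A3) If for all $s_1,\dots,s_d\in N$ and $\eta>0$ there is an absolutely continuous probability $\alpha$ on $N$ with $\|\alpha*\delta_{s_i}-\alpha\|<\eta$ for every $i$, then $N$ is amenable.

Compact groups and solvable groups are amenable, and so is an extension of one amenable group by another. A group with a discrete free subgroup of rank two is not.

## 2 Shift Experiments and Regular Estimators

Let $V$ be a random element of $G$ with an absolutely continuous law $P$. The *shift experiment* consists of observing $X=hV$, where $h\in G$ is unknown. The estimand is $\kappa'(h)=ho\in\mathbf D$.

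Suppose that experiments $\mathscr E_n$, indexed by $G$, converge to the shift experiment in the sense of Le Cam. Statistics $T_n$ with values in $\mathbf D$ are *regular* if, for a single probability measure $L$,

$$h^{-1}T_n\overset{h}{\Rightarrow}L,\quad\text{every }h\in G.$$

Call $L$ a *regular law for $P$* if it arises in this way. The convolution theorem is the assertion that every regular law has the form

$$L=P*M=\mathscr L(VW),\tag{2.1}$$

where $W$ is independent of $V$ and has some law $M$ on $\mathbf D$.

A *kernel* is a measurable family $k=(k_x:x\in G)$ of signed measures on $\mathbf D$, bounded in norm. A finite signed measure $a$ on $G$ acts on kernels, and on bounded Borel functions, by

$$(ak)_x=\int\delta_v*k_{xv}\,da(v),\qquad (af)(x)=\int f(xv)\,da(v).$$

One has $a(a'k)=(a*a')k$, and similarly for functions. A measure $M$ on $\mathbf D$ is identified with a constant kernel, so that $aM=a*M$.

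LEMMA 2.1. *A probability measure $L$ is a regular law for $P$ if and only if $Pk=L$ for some Markov kernel $k$.*

*Proof.* We use the representation theorem of van der Vaart (1991, Theorem 3.1). It states that if experiments converge to a dominated limit, and statistics with values in a Polish space converge in law under every parameter, then their limit laws are the laws of one randomized estimator $T$ in the limit experiment. Let $k_x$ be the conditional law of $X^{-1}T$ given $X=x$. Under $h$ the error $h^{-1}T=V(X^{-1}T)$ has law $(Pk)_h$. Hence $Pk=L$.

Conversely, given $k$, draw $W$ from $k_X$ and set $T=XW$. This is a regular statistic in the constant sequence of experiments in which one observes $X$ and an independent uniform variable. □

Thus (2.1) says that if $Pk=L$ has a Markov solution, then it has a constant one. The next lemma is a version of the tightness step in van der Vaart's proof of his Theorem 5.1. It does not assume absolute continuity.

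LEMMA 2.2. *Let $P_j,P$ be probability measures on $G$, and $M_j,L$ probability measures on $\mathbf D$. If $P_j\to P$ and $P_j*M_j\to L$ weakly, then $L=P*M$ for some probability measure $M$.*

*Proof.* Choose compact sets $K\subset G$ and $K'\subset\mathbf D$ with $P_j(K)\ge\frac12$ and $(P_j*M_j)(K')\ge1-\varepsilon$ for all $j$. If $w\notin K^{-1}K'$, then $Kw$ does not meet $K'$. Therefore $M_j(K^{-1}K')\ge1-2\varepsilon$. So $\{M_j\}$ is tight, and any limit point will serve as $M$. □

*Note.* Suppose that a shift experiment on a Polish group is dominated. By the Halmos–Savage lemma it is equivalent to a countable mixture of its members. The null sets of this mixture are invariant under left translation, so the group is locally compact by the Mackey–Weil theorem (Mackey, 1957).

## 3 Convolution Theorem and Converse

An *invariant metric* on $\mathbf D$ is a metric that generates its topology and for which $G$ acts by isometries. It corresponds to the norm on the decision space in van der Vaart's theorem. Such a metric exists if $N$ is normal (a left invariant metric on the quotient group), open (the discrete metric) or compact (the Hausdorff distance between cosets, for a left invariant metric on $G$).

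THEOREM 3.1. *Let $N$ be amenable and $P$ absolutely continuous. Suppose that either* (a) *$\mathbf D$ has an invariant metric, or* (b) *$P$ has compact support. Then every regular law for $P$ has the form* (2.1).

THEOREM 3.2. *Suppose that $N\ne G$ and that $N$ is not amenable. Then there exist an absolutely continuous $P$ and a regular law for $P$ that does not have the form* (2.1).

The proofs are given in §§ 8 and 9. Together the theorems yield the following characterization.

COROLLARY 3.3. *Let $N\ne G$ and let $\mathbf D$ have an invariant metric. The convolution theorem holds for every absolutely continuous $P$ if and only if $N$ is amenable. In particular:*

(i) *it always holds for the full parameter $\kappa'(h)=h$;*

(ii) *for a continuous homomorphism $\kappa'$ onto a nontrivial locally compact group, it holds for every such $P$ if and only if the kernel of $\kappa'$ is amenable.*

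In (ii) the range is identified with $G/\ker\kappa'$ by the open mapping theorem.

*Note.* Assertion (i) depends on exact regularity. Consider the following form of Peisakoff's example. Let $G$ be free on $d\ge3$ generators, and let $V$ be uniform on the generators. Deleting the last letter of the reduced word $X$ recovers $h$ with probability at least $1-1/d$, for every $h$. Yet $(P*M)\{e\}\le1/d$ for every $M$. By (i), no regular law puts more mass than $1/d$ at $e$.

*Note.* We do not know whether Theorem 3.1 remains true in general when both (a) and (b) are omitted.

## 4 Superefficient Regular Estimators

For a real valued homomorphism $\kappa'$, a law of the form (2.1) has variance at least $\operatorname{var}\kappa'(V)$. If the nuisance group contains a discrete free group, then no positive fraction of this bound is valid in general.

THEOREM 4.1. *Let $\kappa'$ be a continuous homomorphism of $G$ onto $\mathbb R$ whose kernel contains a discrete free subgroup of rank two. For every $\varepsilon>0$ there are a compactly supported, absolutely continuous $P$ and a regular law $L$ for $P$ with*

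$$\operatorname{var}\kappa'(V)\ge1,\qquad\int y^2\,dL(y)\le\varepsilon.$$

*Proof.* Fix an integer $r\ge2$. The kernel contains a discrete group $\Gamma$ that is free on generators $s_{ij}$, where $i=\pm1$ and $j=1,\dots,r$. We first construct $f:\Gamma\to[-1,1]$ with

$$\sum_{j=1}^r f(xs_{ij})=i(r-2),\quad\text{every }x,\ i=\pm1.\tag{4.1}$$

Set $f=0$ on the empty word and on reduced words ending in an inverse generator. For given $(x,i)$, the words $xs_{ij}$ are longer than $x$, except for at most one, which is shorter. Every word ending in a generator is such a longer word for exactly one pair $(x,i)$. By induction on length, give the longer words the common value that makes (4.1) true. Its absolute value is at most $(r-2+1)/(r-1)=1$. Using a section for $G/\Gamma$, copy $f$ to every left coset of $\Gamma$. Then (4.1) holds on $G$.

Choose $g$ with $\kappa'(g)=1$ and set $V=V_0\,g^Is_{IJ}$. Here $I$, $J$ and $V_0$ are independent, $I$ and $J$ are uniform, and $V_0$ is absolutely continuous and compactly supported with $\kappa'(V_0)^2\le1/r$. Then $\kappa'(V)=\kappa'(V_0)+I$ has variance at least 1.

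Let $T=\kappa'(X)-Z$, where $Z$ is a random sign drawn with mean $f(X)$. By (4.1), conditionally on $(V_0,I)$ one has $Z=I$ with probability $1-1/r$, whatever $h$ is. Hence the law of

$$T-\kappa'(h)=\kappa'(V_0)+I-Z$$

does not depend on $h$. The variable $I-Z$ is independent of $V_0$, with mean zero and variance $4/r$. So the error has second moment at most $5/r$. □

## 5 Ancillary Statistics

Many limit experiments are shifts only conditionally on an ancillary statistic, as in the mixed normal case studied by Jeganathan (1981). Define a *mixed shift* as the observation of $(A,hV)$, where $A$ takes finitely many values $i$ with known probabilities $\pi_i>0$, and $V$ has an absolutely continuous law $P_i$ given $A=i$.

Take $\mathbf D=G$. As in Lemma 2.1, the regular laws are the $L$ that satisfy $\sum\pi_iP_ik^i=L$ for some Markov kernels $k^i$. The conditional convolution theorem asserts that

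$$L=\sum\pi_i\,P_i*M_i\tag{5.1}$$

for some probability measures $M_i$. Corollary 3.3(i) does not extend to this situation.

THEOREM 5.1. *Every regular law in every mixed shift on $G$ has the form* (5.1) *if and only if $G$ is amenable.*

*Proof.* Sufficiency follows by the classical averaging argument. Let $\bar G$ be $G$ with a fixed point at infinity added. The Markov kernels from $G$ to $\bar G$, modulo null sets, form a weak-$*$ compact, convex subset of the dual of $L_1(G;C(\bar G))$. The solutions $(k^i)$ of $\sum\pi_iP_ik^i=L$ form a closed, convex set, which is invariant under left translation of the argument $x$. A fixed point given by (A1) consists of constant kernels. They put no mass at infinity, because $L$ does not.

Now let $G$ be non-amenable. By (A3) there are $s_1,\dots,s_d$ with

$$\inf_\alpha\sum_i\|\alpha*\delta_{s_i}-\alpha\|>0,$$

where $\alpha$ ranges over the absolutely continuous probabilities. Take $d$ minimal. The function $s\mapsto\|\alpha*\delta_s-\alpha\|$ is subadditive and unchanged by inversion. Therefore no $s_i$ belongs to the group generated by the others.

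By the Hahn–Banach theorem in $L_1(G)^d$, there are bounded Borel functions $f_i$ such that $\sum_i\int f_i\,d(\alpha*\delta_{s_i}-\alpha)\ge1$ for every $\alpha$. Replace $f_i(x)$ by $\int f_i(ux)\,d\alpha_0(u)$ for one fixed $\alpha_0$, and rescale. This gives Borel functions $f_i:G\to[0,1]$ and $\eta>0$ with

$$\sum_i\bigl(f_i(xs_i)-f_i(x)\bigr)\ge\eta,\quad\text{every }x\in G,\tag{5.2}$$

a form of the criterion of Dixmier (1950).

Set $B=\{e,s_1^{\pm1},\dots,s_d^{\pm1}\}$. Let $S_i=\{e,s_i,s_i^2\}$ if $s_i$ has order three, and $S_i=\{e,s_i\}$ otherwise. We claim that

$$S_iw\subset B\quad\text{implies}\quad e\in S_iw.\tag{5.3}$$

Indeed, both $w$ and $s_iw$ lie in $B$. If $w=s_j^{\pm1}$ with $j\ne i$, then $s_i$ or $s_j$ could be expressed in the other generators. For $w=e$ or $w=s_i^{-1}$ the claim is clear. If $w=s_i$, then $s_i^2\in B$, so by minimality $s_i$ has order two or three. Then $S_i$ is a group containing $w$, and the claim follows.

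Let $a_i$ be counting measure on $S_i$, and define

$$k_x^i=f_i(x)\delta_e+(1-f_i(x))\delta_{s_i^{-1}},\qquad\Lambda_x=\sum_{i=1}^d(a_ik^i)_x.$$

Each $\Lambda_x$ is carried by $B$ and has total mass $t=\sum|S_i|$. By (5.2),

$$\Lambda_x\{e\}=\sum_i\bigl(f_i(x)+1-f_i(xs_i)\bigr)\le d-\eta.$$

Thus $\Lambda_x\le\Lambda$, where $\Lambda$ gives mass $d-\eta$ to $e$ and mass $2t$ to every other point of $B$.

For $i\ge1$ let $\pi_i=|S_i|/\|\Lambda\|$ and let $P_i$ be uniform on $S_i$. Add one more value of the ancillary, with

$$\pi_0=1-t/\|\Lambda\|,\qquad P_0=\delta_e,\qquad k_x^0=\frac{\Lambda-\Lambda_x}{\|\Lambda\|-t}.$$

Then $\sum\pi_iP_ik^i=L$ for $L=\Lambda/\|\Lambda\|$. If (5.1) held, then $\sum_{i\ge1}a_i*M_i\le\Lambda$. Each $M_i$ with $i\ge1$ would be carried by $\{w:S_iw\subset B\}$, so that $(a_i*M_i)\{e\}=1$ by (5.3). This contradicts $\Lambda\{e\}=d-\eta$.

Finally, replace $P_i$ and $L$ by $\alpha_j*P_i$ and $\alpha_j*L$, where the $\alpha_j$ are absolutely continuous and tend weakly to $\delta_e$. The same kernels show that $\alpha_j*L$ is regular. If (5.1) held for every $j$, the proof of Lemma 2.2, applied to each term, would give (5.1) in the limit. So it fails for some $j$. □

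## 6 Some Examples

### 6.1 Linear Transformations

Let $G=GL(p,\mathbb R)$ with $p\ge2$, and let $V$ be a random matrix with a Lebesgue density. The matrices

$$\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

generate a discrete free group, so $G$ is not amenable.

The nuisance group is trivial for $h$ and orthogonal for the scatter matrix $hh'$. For the shape matrix $hh'/(\det hh')^{1/p}$ it consists of the positive multiples of orthogonal matrices. All three groups are amenable, and all three decision spaces have invariant metrics. So the convolution theorem holds for these estimands, whatever the density of $V$.

For $\log|\det h|$ it fails in the strong sense of Theorem 4.1. This is possible because a regular estimator of the determinant need not be a function of a regular estimator of $hh'$.

### 6.2 Directions

In the same model let the estimand be the line spanned by the first column of $h$. For $p=2$ the nuisance group is triangular, hence solvable, and the convolution theorem holds whenever $V$ has compact support in $G$. For $p\ge3$ the nuisance group contains $GL(2,\mathbb R)$, and Theorem 3.2 applies.

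### 6.3 Location with Unknown Scatter

Observe $X_i=\theta+hV_i$ for $i=0,\dots,p$, where $(V_0,\dots,V_p)$ has a known joint density, $\theta\in\mathbb R^p$ and $h\in GL(p,\mathbb R)$. This is a shift experiment on the affine group. The nuisance group for $\theta$ is $GL(p,\mathbb R)$. Hence for each $p\ge2$ there is a joint density for which the convolution theorem for $\theta$ is false.

## 7 Non-amenability and Vanishing Convolutions

This section prepares for the proof of Theorem 3.2. A non-amenable group need not contain a free subgroup of rank two, so the recursion of § 4 is not available in general. The following lemma replaces it. Its proof combines two devices from harmonic analysis: successive convolution of approximate units, and Wiener's approximation of a sequence with sum zero by one whose Fourier transform vanishes near the origin. See Reiter (1968).

LEMMA 7.1. *Let $N$ be non-amenable. There exist probability measures $\sigma$ and $\mu$ on $N$, a finite signed measure $\psi$ on $N$, and a bounded Borel function $b$ on $G$, such that*

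$$\sigma\{e\}>0,\qquad\sigma*\psi=0,\qquad(\mu*\psi)b\le-1\ \text{ everywhere on }G.$$

*Proof.* Let $\alpha$ range over the absolutely continuous probabilities on $N$.

(i) There are $s\in N$, a probability $\mu$ on $N$ and $\eta>0$ such that

$$\|\alpha*\mu*(\delta_e-\delta_s)\|\ge\eta,\quad\text{every }\alpha.\tag{7.1}$$

Suppose not. Given $s_1,\dots,s_d$ and $\eta>0$, one could then choose $\alpha_1,\dots,\alpha_d$ in turn so that

$$\|\alpha_i*\cdots*\alpha_1*(\delta_e-\delta_{s_i})\|<\eta.$$

Further convolution on the left by probabilities does not increase these norms. So $\alpha_d*\cdots*\alpha_1$ would satisfy the condition in (A3), and $N$ would be amenable.

(ii) For $0<t<1$ define a probability on $\mathbb Z$ by

$$\sigma_0(0)=\frac t{2\pi},\qquad\sigma_0(j)=\frac{1-\cos tj}{\pi tj^2}\quad(j\ne0).$$

Its Fourier series is $(1-|\theta|/t)^+$ on $[-\pi,\pi]$. Let $\phi$ be a real, even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\tau_0(j)=t\phi(tj)$. By Poisson summation the Fourier series of $\tau_0$ equals 1 on $[-t,t]$, whence $\sigma_0*\tau_0=\sigma_0$. Moreover,

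$$\sum_j|\tau_0(j)-\tau_0(j-1)|\le t\int|\phi'|.$$

Choose $t$ so that the right side is less than $\eta/2$.

Let $\sigma$ and $\tau$ be the images of $\sigma_0$ and $\tau_0$ under the homomorphism $j\mapsto s^j$, and set

$$\psi=(\delta_e-\tau)*(\delta_e-\delta_s).$$

Then $\sigma\{e\}>0$ and $\sigma*\psi=0$. Also $\|\psi-(\delta_e-\delta_s)\|<\eta/2$.

(iii) By (7.1) the measures $\alpha*\mu*\psi$ form a convex subset of $L_1(N)$ at distance at least $\eta/2$ from zero. The Hahn–Banach theorem gives a bounded Borel function $b_0$ on $N$ with

$$\int b_0\,d(\alpha*\mu*\psi)\le-1,\quad\text{every }\alpha.$$

Fix $\alpha_0$ and set $b(x)=\int b_0(ux)\,d\alpha_0(u)$ for $x\in N$. Taking $\alpha=\alpha_0*\delta_x$ shows that $(\mu*\psi)b\le-1$ at every $x\in N$. Extend $b$ to $G$ by $b(\gamma(z)n)=b(n)$. Since $\mu*\psi$ is carried by $N$, the inequality holds on every left coset. □

## 8 Proof of Theorem 3.1

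Let $Pk=L$ for a Markov kernel $k$.

(a) First, $\mathbf D$ carries an invariant Radon measure. Indeed, it has a quasi-invariant Radon measure of full support with continuous Radon–Nikodym derivatives. For $n\in N$ the derivative at $o$ is the ratio of the modular functions of $N$ and $G$ at $n$, and an invariant measure exists if this ratio is identically 1 (Folland, 1995, § 2.6). Since $n$ maps every ball about $o$ onto itself, shrinking the ball shows that the ratio is 1. Denote the invariant measure by $\lambda$.

Let $B=B(o,\varepsilon)$ be a relatively compact open ball. Let $\mathscr C$ be the set of all $F\in L_\infty(G)$ with $0\le F\le1$ and

$$\int F(hv)\,dP(v)=L(h^{-1}B),\quad\text{every }h\in G.\tag{8.1}$$

It contains the function $x\mapsto k_x(x^{-1}B)$. It is convex, and it is weak-$*$ compact because $P$ is absolutely continuous. Since $nB=B$, it is invariant under left translation by $N$. This action is jointly continuous, because translation is norm continuous on $L_1(G)$. By (A1) it has a fixed point $F$.

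By Fubini's theorem, for almost every $x$ the function $n\mapsto F(nx)$ is almost everywhere equal to $F(x)$. The set of $x$ for which this function is essentially constant is Borel and left $N$-invariant. Redefine $F$ as that constant on this set and as zero elsewhere. Then $F(x)=f(x^{-1}o)$ for a nonnegative Borel function $f$ on $\mathbf D$. With $z=h^{-1}o$, equation (8.1) becomes

$$\int f(v^{-1}z)\,dP(v)=L\bigl(B(z,\varepsilon)\bigr),\quad\text{every }z\in\mathbf D.\tag{8.2}$$

Now read both sides as $\lambda$-densities in the variable $z$. The left side is the density of $P*(f\lambda)$. The right side is $\lambda(B)$ times the density of a probability measure $L_\varepsilon$, obtained by drawing $y$ from $L$ and then a $\lambda$-uniform point from $B(y,\varepsilon)$. Hence

$$L_\varepsilon=P*M_\varepsilon,\qquad M_\varepsilon=f\lambda/\lambda(B).$$

Comparison of total masses shows that $M_\varepsilon$ is a probability. Since $L_\varepsilon\to L$ as $\varepsilon\to0$, Lemma 2.2 gives (2.1).

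(b) Here we average with weights that depend on the decision, as in the theory of amenable actions (Zimmer, 1984). Let $q$ be a probability density on $G$, and $\phi$ a continuous, compactly supported probability density on $N$. With $\Phi_j$ as in (A2), define

$$\Psi_j(n)=\int_N\phi(u)\Phi_j(u^{-1}n)\,du,\qquad \xi_j(z,g)=\int_N q\bigl(n^{-1}\gamma(z)^{-1}g\bigr)\Psi_j(n)\,dn,$$

$$M_j(dz)=\int_G\xi_j(z,g)\,k_{g^{-1}}(dz)\,dg.$$

Note that $\int\xi_j(z,g)\,dg=1$. Let $\chi\ge0$ be continuous on $\mathbf D$ with compact support. By left invariance of $dg$,

$$\int\chi\,d(P*M_j)=\iiint\chi(vz)\,\xi_j(z,v^{-1}g)\,k_{g^{-1}v}(dz)\,dP(v)\,dg.\tag{8.3}$$

For every fixed $g$, the variable $y=vz$ in this integral has law $L$. So replacing $\xi_j(z,v^{-1}g)$ by $\xi_j(y,g)$ turns the right side into $\int\chi\,dL$.

To bound the error, write $v\gamma(z)=\gamma(y)c$. For $y\in\operatorname{supp}\chi$ and $v\in\operatorname{supp}P$, the element $c$ stays in a compact set $K\subset N$, which we may take to contain $e$. Since $\phi(c^{-1}\cdot)-\phi$ has integral zero,

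$$|\Psi_j(c^{-1}n)-\Psi_j(n)|\le2\|\phi\|_\infty\int_{K\operatorname{supp}\phi}|\Phi_j(u^{-1}n)-\Phi_j(n)|\,du=:\omega_j(n).$$

By (A2), $\int\omega_j\,dn\to0$. It follows that

$$|\xi_j(z,v^{-1}g)-\xi_j(y,g)|\le\int_N q\bigl(n^{-1}\gamma(y)^{-1}g\bigr)\omega_j(n)\,dn.$$

This bound depends on $(y,g)$ only. Therefore (8.3) differs from $\int\chi\,dL$ by at most $\int\chi\,dL\int\omega_j\,dn$, and $P*M_j\to L$ vaguely.

For a compact $K'\subset\mathbf D$, take $\chi=1$ on $(\operatorname{supp}P)K'$ to see that $M_j(K')$ is bounded. Hence $\{M_j\}$ has a vague limit point $M$. The function $z\mapsto\int\chi(vz)\,dP(v)$ is continuous with compact support, so $P*M=L$. In particular, $M$ has mass one. □

## 9 Proof of Theorem 3.2

It suffices to find a probability $P$, not necessarily absolutely continuous, and a Markov kernel $k$ such that $Pk$ is a constant $L$ not of the form $P*M$. For then let $\alpha_j\to\delta_e$ be absolutely continuous probabilities on $G$. One has $(\alpha_j*P)k=\alpha_j*L$, and by Lemma 2.2 this is a counterexample for some $j$.

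Take $\sigma,\mu,\psi$ and $b$ from Lemma 7.1. If $\mathbf D$ is finite, apply the lemma instead to the subgroup $N_0$ that fixes every point of $\mathbf D$. This is closed, normal and of finite index in $N$, hence non-amenable. Set $f=\psi b$ and $C=\sup|f|$. Then

$$\sigma f=0,\qquad\mu f\le-1,\qquad C\ge1.$$

Fix $g\notin N$ and put $y=go$. For $0<\varepsilon<1$ define

$$Q=\delta_g*\mu,\qquad S=\delta_e-\varepsilon Q,\qquad R=(1-\varepsilon)\sum_{j\ge0}\varepsilon^jQ^{*j}.$$

Then $Qf\le-1$, the measure $R$ is a probability, and

$$R*S=S*R=(1-\varepsilon)\delta_e.\tag{9.1}$$

(i) Assume that $\mathbf D$ has at least three points, and let $P=\sigma*R$. For a point $z\in\mathbf D$, to be chosen later, define the kernel

$$u=(S*\psi)(b\delta_o-b\delta_z).$$

Every $u_x$ has total mass zero. By (9.1) and $\sigma*\psi=0$, one has $Pu=0$.

Because $\psi$ and $\mu$ are carried by the stabilizer of $o$,

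$$(S*\psi)(b\delta_o)=f\delta_o-\varepsilon(Qf)\delta_y\ge-C\delta_o+\varepsilon\delta_y.$$

Furthermore, $(S*\psi)(b\delta_z)\le\rho_z$, where $\rho_z=\|b\|_\infty\,|S*\psi|*\delta_z$. Thus the signed measure

$$\nu=C\delta_o-\varepsilon\delta_y+\rho_z$$

has positive total mass and satisfies $\nu+u_x\ge0$ for every $x$. Consequently $k=(\nu+u)/\nu(\mathbf D)$ is a Markov kernel, and

$$Pk=L,\qquad L=\frac{P*\nu}{\nu(\mathbf D)}.\tag{9.2}$$

It remains to separate $L$ from the measures $P*M$ with $M\ge0$. Let $\beta=\sigma\{v:vy=y\}$, which is at least $\sigma\{e\}>0$. For finite signed measures $M$ on $\mathbf D$ set

$$\Theta(M)=(P*M)\{y\}-\varepsilon\beta\,(P*M)\{o\}.$$

This is linear and depends on $M$ only through $P*M$.

Write $M'=R*M$, so that $M'=(1-\varepsilon)M+\varepsilon Q*M'$. Since $\sigma$ and $\mu$ are carried by $N$,

$$(P*M)\{o\}=M'\{o\},\qquad M'\{y\}=(1-\varepsilon)M\{y\}+\varepsilon M'\{o\}.\tag{9.3}$$

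If $M\ge0$, then also $(P*M)\{y\}\ge\beta M'\{y\}$. Hence

$$\Theta(M)\ge(1-\varepsilon)\beta M\{y\}\ge0,\quad\text{every }M\ge0.\tag{9.4}$$

We show that $\Theta(\nu)<0$ for suitable $\varepsilon$ and $z$. By (9.4), $\Theta(\delta_y)\ge(1-\varepsilon)\beta$. Next, $R*\delta_o$ is the sum of $(1-\varepsilon)(\delta_o+\varepsilon\delta_y)$ and a positive measure of mass $\varepsilon^2$. Therefore

$$(P*\delta_o)\{y\}\le\varepsilon(1-\varepsilon)\beta+\varepsilon^2,\qquad(P*\delta_o)\{o\}\ge1-\varepsilon,$$

which gives $\Theta(\delta_o)\le\varepsilon^2$.

For given $\varepsilon$ the point $z$ can be chosen so that $\Theta(\rho_z)\le\varepsilon^2$. If $\mathbf D$ is infinite, this follows from

$$\Theta(\rho_z)\le\|b\|_\infty\,\bigl(P*|S*\psi|\bigr)\{v:vz=y\},$$

because the measure on the right is finite and the sets are disjoint for different $z$. If $\mathbf D$ is finite, take any $z\notin\{o,y\}$. In this case $\sigma$, $\mu$ and $\psi$ are carried by $N_0$. So $\beta=1$ and $P*M=M'$, and (9.3) gives $\Theta(M)=(1-\varepsilon)M\{y\}$. The measure $\rho_z$ is carried by $\{z,gz\}$, which does not contain $y$. Thus $\Theta(\rho_z)=0$.

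Combining the three bounds gives

$$\Theta(\nu)\le(C+1)\varepsilon^2-\varepsilon(1-\varepsilon)\beta.$$

Since $C$ and $\beta$ do not depend on $\varepsilon$, this is negative for small $\varepsilon$. By (9.2) and (9.4), $L$ is then not of the form $P*M$.

(ii) Finally, let $\mathbf D=\{o,y\}$. Set $\zeta=\delta_y-\delta_o$. Elements of $N$ preserve $\zeta$, and $g$ changes its sign. Fix $\varepsilon$, and for an integer $r$ put

$$P=\sigma*R^{*r},\qquad u=S^{*r}(-f\zeta).$$

By (9.1) and $\sigma f=0$, again $Pu=0$. The change of sign gives $u=w\zeta$, where

$$w=-\sum_{j=0}^r\binom rj\varepsilon^j\,Q^{*j}f\ \ge\ (1+\varepsilon)^r-1-C,$$

because $Q^{*j}f\le-1$ for $j\ge1$. Choose $r$ so large that $w\ge1$, and choose $C'>\sup w$.

With $\nu=C'\delta_o-\delta_y$, the kernel $k=(\nu+u)/(C'-1)$ is Markov, and $Pk=P*\nu/(C'-1)$. The map $M\mapsto P*M=R^{*r}*M$ is one-to-one on signed measures, by (9.1). Since $\nu\{y\}<0$, the law $Pk$ is not $P*M$ for any probability measure $M$. □

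## Résumé

On considère des expériences qui convergent vers un modèle de translation dominé sur un groupe localement compact $G$ à base dénombrable. Le paramètre est estimé modulo un sous-groupe fermé propre $N$. Lorsque $G/N$ possède une métrique invariante, le théorème de convolution vaut pour toutes ces limites si et seulement si $N$ est moyennable. En présence d'une statistique libre prenant un nombre fini de valeurs, sa version conditionnelle pour le paramètre entier vaut en général si et seulement si $G$ est moyennable.
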